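# Limits on Combining Gaussian CL$_s$ Results When Experiments Share Many Nuisance Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gaussian CL$_s$ method, experiments are combined by adding three numbers from each: the observed $\Delta T$ and its two Asimov values. We determine how far this rule can be improved when a fixed number of experiments share $q$ nuisance parameters. We work in the linear Gaussian model of the large data limit and let $q\to\infty$. For bounded responses with independent, uniformly random orientations, we find the exact limiting power of the best test under a publication budget. With $o(q)$ bits, exchanged in any number of rounds, nothing beats the sum. With a fixed number $r$ of rounds of $B$ bits, where $q\ll B\ll q^2$, the best sensitivity is step $2r-1$ of an explicit recursion. It is step $2r$ if a short discussion follows. For each fixed $r$, we also construct pairs of experiments in which a joint fit removes nearly all systematic uncertainty, while $r$ rounds of $o(q^2)$ bits gain arbitrarily little over the sum.

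## I. Introduction

The strongest limits on new physics often come from several experiments taken together. These experiments are seldom independent. Searches for a sterile neutrino, for instance, rely on common flux and cross section models with many uncertain parameters. A joint fit lets the data of one experiment constrain the systematics of another, but it needs much more information than an exclusion plot contains.

Qian, Tan, Ling, Nakajima and Zhang [1] proposed an economical alternative within the CL$_s$ approach [2]. At each parameter point, every experiment releases a profiled statistic $\Delta T$ and two Asimov values. These are added over experiments and inserted into a Gaussian formula. We call this *the sum rule*. Ref. [1] states it for independent experiments and identifies correlations as the main difficulty. One may hope that a somewhat longer release would recover most of the benefit of a joint fit.

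It is known that combining profiled likelihoods can lose information [3, 4], and that published covariance matrices can reproduce a joint fit [5, 6]. The closest lower bounds come from distributed computation. Arjevani and Shamir [7] showed that one round of communication needs order $q^2$ bits to minimize a sum of quadratics in $q$ variables to nontrivial accuracy. Their bounds for several rounds restrict the form of the algorithm. Quadratic bounds for linear systems appear in Ref. [8], and rates for distributed testing in Ref. [9]. Exact constants are known for averaging estimators [10] and for estimation by first order methods [11].

These results do not determine the power to exclude a signal. Near an exclusion contour, the signal is a shift of length of order one, while the nuisance vector has length $\sqrt q$. A bound on the average error of that vector does not resolve such a shift.

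The main contribution of this paper is the exact limiting power for this problem, in the linear Gaussian model with randomly oriented responses (Theorem 1). The bound allows arbitrary publications of the given length, and an explicit procedure attains it. In particular, the sum rule is optimal as long as the total length is $o(q)$ bits.

A second contribution is an example (Theorem 2). It shows that in the worst case, no fixed number of rounds of $o(q^2)$ bits improves on the sum rule, however much a joint fit would gain.

Several ingredients have precedents. Our recursion is the variance recursion of expectation propagation and vector approximate message passing [12], and the subordination iteration of free probability [13]. Revealing one step of a chain per round comes from pointer chasing [14]. The hardness of an inner product with $o(q)$ bits is the gap-Hamming phenomenon [15]. Evaluating a bilinear form from both ends is familiar from Lanczos quadrature [16]. The new step is to prove that a longer chain is asymptotically independent of everything published, at the scale on which the likelihood ratio varies.

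Sec. II reviews the sum rule. Sec. III states Theorem 1 and proves the bound on power. Sec. IV gives the procedure that attains it, and Sec. V contains the examples. Secs. VI and VII give a discussion and a summary. The probabilistic lemmas are in the Appendices.

## II. The Sum Rule Based on the $\Delta T$ Statistic

Fix a point of the new physics parameter space. In the large data limit, the standardized bin residuals of experiment $k=1,\dots,K$ are

$$X_k=s\,t_k+A_k\eta+\xi_k,\qquad \xi_k\sim N(0,I).\tag{1}$$

Here $s=0$ under $H_0$ and $s=1$ under $H_1$. The vector $t_k$ is the signal, and $A_k$ is the response to the shared nuisance vector $\eta\in\mathbb R^q$. As in the hybrid treatment [17] used in Ref. [1], we take $\eta\sim N(0,I)$. The vectors $\eta,\xi_1,\dots,\xi_K$ are independent.

Minimize $|X_k-st_k-A_k\eta|^2+\omega|\eta|^2$ over $\eta$ for $s=1$ and $s=0$, and subtract. The result is

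$$\begin{aligned}\Delta T_k(\omega)&=\Delta_k(\omega)-2t_k^T(I+A_kA_k^T/\omega)^{-1}X_k,\\ \Delta_k(\omega)&=t_k^T(I+A_kA_k^T/\omega)^{-1}t_k .\end{aligned}\tag{2}$$

The usual analysis has penalty weight $\omega=1$ and Asimov values $\pm\Delta_k(1)$. The sum rule inserts $\Delta T=\sum_k\Delta T_k(1)$ and $D=\sum_k\Delta_k(1)$ into

$$\mathrm{CL}_s=\Phi\Big(\frac{-D-\Delta T}{2\sqrt D}\Big)\Big/\,\Phi\Big(\frac{D-\Delta T}{2\sqrt D}\Big).\tag{3}$$

This formula is exact for a statistic with laws $N(\pm D,4D)$ under $H_0$ and $H_1$. We call $D$ the *sensitivity*.

Let $X,t,A$ be the stacked arrays, and put $V=I+AA^T$. The joint fit has statistic $D_{\rm joint}-2t^TV^{-1}X$ and sensitivity $D_{\rm joint}=t^TV^{-1}t$.

For any test, let $\alpha$ and $\pi$ be the probabilities of excluding $H_1$ when $H_1$ and $H_0$ are true, respectively. We say that a sequence of tests has *sensitivity at most $D$* if

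$$\pi\le\Phi\big(\Phi^{-1}(\alpha)+\sqrt D\big)+o(1).\tag{4}$$

This definition does not require the tests to use a Gaussian statistic.

## III. The Best Sensitivity under a Publication Budget

### A. Setting and main result

All limits are taken as $q\to\infty$ with $K\ge2$ fixed. "Bounded" means bounded by a constant independent of $q$, in operator norm for matrices. We write $C$ for such constants.

**[G]** $A_k=A_k^0O_k$, where the $O_k$ are independent and Haar distributed on $SO(q)$, independently of $(\eta,\xi)$. The arrays $A_k^0$ and $t_k$ are deterministic and public, with $\|A_k^0\|\le L$ and $1/L\le|t_k|\le L$ for a fixed $L$.

Thus the individual experiments are arbitrary, and only their orientations in nuisance space are random. The probabilities $\alpha$ and $\pi$ include the average over orientations. Any procedure with guarantees for every orientation is therefore also subject to our bounds.

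A *protocol* proceeds in rounds. In each round the experiments simultaneously publish bit strings of prescribed lengths. The string of experiment $k$ is any measurable function of $(O_k,X_k)$, the earlier publications, and independent common random numbers $U$. The decision is made from the publications and $U$.

In a *long round*, each experiment publishes $B$ bits, where $B/q\to\infty$ and $B/q^2\to0$. A *short discussion* has any number of rounds and $B'$ bits in total, where $B'\to\infty$ and $B'/q\to0$. We define two types of classes:

- $\mathcal P_{2r-1}$ consists of protocols with $r\ge1$ long rounds.
- $\mathcal P_{2r}$ consists of protocols with $r\ge0$ long rounds followed by a short discussion.

Put $M_k=A_k^TA_k$ and

$$h_k(\omega)=\frac{q}{\operatorname{tr}(\omega I+M_k)^{-1}}-\omega\in[0,L^2].$$

Define

$$\omega_k^{(0)}=1,\qquad \omega_k^{(m+1)}=1+\sum_{j\ne k}h_j\big(\omega_j^{(m)}\big),\qquad D_m=\sum_k\Delta_k\big(\omega_k^{(m)}\big).\tag{5}$$

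These numbers do not depend on the orientations.

**Theorem 1.** *Assume model (1) and [G], and fix $m\ge0$.*

1. *Every sequence of protocols in $\mathcal P_m$ has sensitivity at most $D_m$.*
2. *Some sequence in $\mathcal P_m$ produces a statistic $\Delta T^{(m)}$ such that $(\Delta T^{(m)}\mp D_m)/(2\sqrt{D_m})$ converges to $N(0,1)$ under $H_0$ and $H_1$, respectively. For $m=0$ it is the sum rule.*
3. *With $\kappa=1+KL^2$, up to $o_p(1)$ terms,*
$$0\le D_{\rm joint}-D_m\le KL^2(1-1/\kappa)^m .$$
4. *If $B/q^2\to\infty$ instead, one round of $B$ bits reproduces the joint fit statistic up to $o_p(1)$.*

Parts 1 and 3 are proved in this section, and parts 2 and 4 in Sec. IV.

### B. Shifts that no protocol can see

For $x=(x_1,\dots,x_K)$, write $(Jx)_k=x_{-k}=\sum_{j\ne k}x_j$. The operator $J$ is symmetric.

A *link* is a block diagonal matrix $Q$ with blocks $Q_k=O_k^TQ_k^0O_k$, where $Q_k^0$ is deterministic, symmetric, traceless and bounded. Given links $Q^1,Q^2,\dots$ and bounded *seeds* $f_k^0\in\mathbb R^q$, a *chain* is the sequence

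$$f_k^1=O_k^Tf_k^0,\qquad f^{i+1}=Q^iJf^i .$$

Superscripts on links and chains are indices.

**Proposition 1.** *Let the $O_k$ be independent Haar matrices, and let $A_k$ in (1) be any function of $O_k$, with $\eta$ of any dimension. Fix $m$. Let $f$ be a chain with deterministic seeds, let the $P_k$ be bounded deterministic matrices, and put*

$$\rho_k=P_kO_kf^{m+1}_{-k}.$$

*For any sequence of protocols in $\mathcal P_m$, replacing $\xi$ by $\xi+\rho$ under $H_1$ changes the joint law of $U$ and the publications by $o(1)$ in total variation.*

The proof is in Appendix C. It follows that, for such a $\rho$ and bounded $D$,

$$(t+\rho)^TV^{-1}(t+\rho)\le D+o_p(1)\quad\text{implies (4).}\tag{6}$$

Indeed, the exclusion probability under the shifted law is $\alpha+o(1)$. Given the orientations, the data have laws $N(t+\rho,V)$ and $N(0,V)$, so the Neyman–Pearson lemma bounds the conditional power. The function in (4) is concave in $\alpha$ and uniformly continuous for bounded $D$. Averaging over orientations gives (4).

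We also use an orthogonality property, proved at the end of Appendix A. Suppose that $x$ is a finite sum of bounded matrices, depending only on $O_k$, applied to $t_k$ or to chain vectors of index less than $i$. These vectors may come from $f$ or from one other chain. Then

$$x\cdot f^i_{-k}=o_p(1).\tag{7}$$

### C. Bounding the power

The matrix

$$Q_k(\omega)=(\omega+h_k(\omega))(\omega I+M_k)^{-1}-I$$

is traceless by the definition of $h_k$. It satisfies

$$M_k\big(I+Q_k(\omega)\big)=h_k(\omega)I-\omega Q_k(\omega).\tag{8}$$

Use the chain with

$$f_k^1=(\omega_k^{(m)}I+M_k)^{-1}A_k^Tt_k,\qquad Q_k^i=Q_k(\omega_k^{(m-i)}),\quad 1\le i\le m .\tag{9}$$

Put $\rho_k=A_kf_{-k}^{m+1}$, $\zeta=\sum_{i=1}^{m+1}\sum_jf_j^i$, and

$$u_k=t_k-A_kf_k^1-\sum_{i=1}^mA_k(I+Q_k^i)f_{-k}^i=t_k+\rho_k-A_k\zeta .\tag{10}$$

By (8) and (9),

$$A_k^Tu_k=\omega_k^{(m)}f_k^1+\sum_{i=1}^m\Big[\omega_k^{(m-i)}f_k^{i+1}-h_k(\omega_k^{(m-i)})f_{-k}^i\Big].$$

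Sum this over $k$. For $i\le m$, the coefficient of $f_j^i$ is

$$\omega_j^{(m-i+1)}-\sum_{k\ne j}h_k(\omega_k^{(m-i)})=1 .$$

The coefficient of $f_j^{m+1}$ is $\omega_j^{(0)}=1$. Hence $A^Tu=\zeta$, and (10) gives the exact identity

$$Vu=t+\rho .\tag{11}$$

Next, $t_k\cdot(t_k-A_kf_k^1)=\Delta_k(\omega_k^{(m)})$. The other terms of $u\cdot t$ vanish in probability by (7). So does $u\cdot\rho=\sum_k(A_k^Tu_k)\cdot f_{-k}^{m+1}$. Therefore

$$u\cdot t=D_m+o_p(1),\qquad u\cdot\rho=o_p(1),\qquad u^TVu=D_m+o_p(1).\tag{12}$$

Since $u^TVu=(t+\rho)^TV^{-1}(t+\rho)$, part 1 follows from (6).

For part 3, Eqs. (11) and (12) give

$$D_{\rm joint}=D_m+\rho^TV^{-1}\rho+o_p(1).$$

Let $u',\rho'$ be the vectors constructed for $m+1$, and put $v=u-\rho/\kappa$. By (7), $v\cdot\rho'=o_p(1)$. Expanding $(u'-v)^TV(u'-v)\ge0$ and using $I\preceq V\preceq\kappa I$, we obtain, up to $o_p(1)$,

$$D_{m+1}\ge2v\cdot t-v^TVv\ge D_m+\frac{|\rho|^2}{\kappa}\ge D_m+\frac{D_{\rm joint}-D_m}{\kappa}.$$

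Part 3 follows by induction, because $D_{\rm joint}\le KL^2$.

**Remarks and implications of Theorem 1**

1. With $o(q)$ bits, additional Asimov values, p-values or Monte Carlo summaries cannot increase the limiting power of the sum rule. Neither can repeated exchanges between the collaborations.
2. One step of (5) corresponds to one exchange in ordinary message passing, so one might expect $r$ rounds to give $D_r$. They give $D_{2r-1}$, because the signal and the data can be propagated at the same time.
3. The bound holds for counting experiments that satisfy conditions CD1–CD3 of Ref. [1]. Take Poisson counts with means $n\exp\{(st_k+A_k\eta)_i/\sqrt n\}$. For fixed $q$ and $n\to\infty$, the local limit theorem puts them within $o(1)$ in total variation of the integer parts of $n+\sqrt nX$. Part 1 therefore applies if $n$ grows fast enough with $q$. The same is true of the bound in Theorem 2.

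## IV. Combining Experiments at the Optimal Sensitivity

Let $r=\lceil m/2\rceil$, and use the chain (9). The procedure is as follows.

1. Put $y_k=A_k^TX_k$ and $w^0=0$. For $j<r$, define
$$w^{j+1}=(I+Q^{m-j})y+Q^{m-j}Jw^j .$$
2. In long round $i$, experiment $k$ publishes $f_k^i$ and $w_k^i$. In the first round it also publishes $y_k$ and $(t_k-A_kf_k^1)\cdot X_k$.
3. Evaluate
$$u\cdot X=\sum_k(t_k-A_kf_k^1)\cdot X_k-\sum_{i=1}^{m-r}(Jf^i+f^{i+1})\cdot y-f^{m+1-r}\cdot Jw^r .\tag{13}$$
For odd $m$, everything on the right is public. For even $m$, experiment $k$ can compute the $k$th block of each term, and it publishes their total in the short discussion.
4. Insert $\Delta T^{(m)}=D_m-2u\cdot X$ and $D=D_m$ into (3).

Eq. (13) follows from (10), since induction on $j$ gives

$$\sum_{i=m+1-j}^mJf^i\cdot(I+Q^i)y=f^{m+1-j}\cdot Jw^j .$$

Given the orientations, $u\cdot X$ has law $N(s\,u\cdot t,\,u^TVu)$. Thus (12) gives the limits in part 2, and it remains to count bits.

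Round the coordinates of the published $f$ vectors to multiples of $\varepsilon/\sqrt q$. Round all other published numbers to multiples of $\varepsilon$. Use independent unbiased random rounding throughout. With probability tending to one, the two types of vectors have lengths $O(1)$ and $O(\sqrt q)$. Counting lattice points in a ball shows that each needs $O(q\log(1/\varepsilon))$ bits. The scalars are $O_p(1)$, so they can be truncated at $\pm1/\varepsilon$ and sent with $O(\log(1/\varepsilon))$ bits.

The resulting error in (13) is $O_p(\varepsilon)$. An error in $f$ has length $O(\varepsilon)$ and is independent of $X$ given the orientations. It multiplies a bounded linear image of $X$, which has bounded mean and covariance. A rounding error in $y$ or $w$ is conditionally centered, has covariance at most $\varepsilon^2I$, and multiplies a bounded vector determined by the orientations and the rounding of $f$. Letting $\varepsilon\to0$ slowly proves part 2.

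For part 4, write

$$t^TV^{-1}X=t\cdot X-\zeta_*\cdot\sum_ky_k,\qquad \zeta_*=(I+A^TA)^{-1}A^Tt .$$

Publishing $O_k$ to accuracy $\varepsilon$ in operator norm takes $O(q^2\log(1/\varepsilon))$ bits. It determines $\zeta_*$ and $D_{\rm joint}$ to accuracy $O(\varepsilon)$. Publish $y_k$ and $t_k\cdot X_k$ as well, and apply the same error estimate. This completes the proof of Theorem 1.

The case of a single long publication has a simple form:

$$\Delta T^{(1)}=\sum_k\Delta T_k(\omega_k^{(1)})+2\sum_k\big(1+h_k(1)\big)\,\hat\eta_k\cdot\sum_{j\ne k}f_j^1 .$$

Here $\hat\eta_k$ is the vector of pulls in the usual $H_0$ fit. The vector $f_j^1$ contains the pulls when $H_0$ is fitted to the $H_1$ Asimov data with penalty weight $\omega_j^{(1)}$. Under [G], these two lists of pulls and one scalar are as good as any single release of $o(q^2)$ bits.

## V. Two Examples

### A. Two randomly oriented experiments

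Let $K=2$, and let each experiment have $q/2$ bins with $A_kA_k^T=\gamma I$. Then

$$\Delta_k(\omega)=\frac{|t_k|^2\omega}{\omega+\gamma},\qquad \omega^{(m+1)}=1+\frac{\gamma\,\omega^{(m)}}{2\omega^{(m)}+\gamma}.$$

The iterates increase to $(1+\sqrt{1+2\gamma})/2$. Table I shows $\gamma=24$, where the total error of each experiment is five times its statistical error. The median limit on the signal amplitude is proportional to $D^{-1/2}$.

| Publication | $D/D_0$ | Relative median limit |
|---|---|---|
| Sum rule, or any short discussion | 1 | 1 |
| One long round | 1.85 | 0.73 |
| One long round and a short discussion | 2.49 | 0.63 |
| Two long rounds | 2.92 | 0.59 |
| Joint fit | 3.57 | 0.53 |

*Table I. Best limiting performance for $\gamma=24$.*

As $\gamma\to\infty$, we have $D_m/D_0\to m+1$, while the joint fit gains a factor asymptotic to $\sqrt{\gamma/2}$.

### B. Experiments for which the sum rule cannot be improved

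For structured responses, even the gain from long rounds can disappear.

**Theorem 2.** *Fix $r\ge1$, $\varepsilon>0$, and numbers $0<\Delta_k<S_k$ for $k=1,2$. For $q$ tending to infinity through multiples of $8r$, there are pairs of experiments of the form (1), with bounded, independent, random responses, that have the following properties.*

1. *Experiment $k$ has sensitivity $\Delta_k$, and would have sensitivity $S_k$ if $\eta$ were known. The sum rule is exact, with sensitivity $\Delta_1+\Delta_2$.*
2. *The joint fit has sensitivity at least $S_1+S_2-\varepsilon$.*
3. *Every sequence of protocols with $r$ rounds of $o(q^2)$ bits has sensitivity at most $\Delta_1+\Delta_2+\varepsilon$.*

*Proof.* Put $m=2r-1$ and $p=q/(4r)$. Experiment $k$ holds a Haar matrix $O_k\in SO(p)$. Let

$$Q_k=O_k^T\operatorname{diag}(I_{p/2},-I_{p/2})\,O_k,\qquad e_k=O_k^T(1,0,\dots,0)^T .$$

Choose $\lambda_k>0$ with $S_k/(1+\lambda_k^2)=\Delta_k$. We will choose a small $\delta\in(0,1/2)$ and then a large $a$.

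Divide the nuisance parameters into two arms, one owned by each experiment. The arm owned by $k$ has blocks $\eta_1,\dots,\eta_{m+1}\in\mathbb R^p$, which enter the following bins.

- The owner has one signal bin with mean $s\sqrt{S_k}+\lambda_k\,e_k\cdot\eta_1$.
- For $1\le i\le m$, experiment $k_i$ has $p$ bins with mean $a(\delta\eta_i+Q_{k_i}\eta_{i+1})$. Here $k_i$ is the owner for even $i$ and the other experiment for odd $i$.
- The owner has $p$ final bins with mean $aO_k\eta_{m+1}$.

Among the owner's bins, $\eta_1$ enters only the signal bin. Hence $\Delta T_k(1)$ depends on that bin alone. The two signal bins are independent, which proves the first claim.

The bins of an arm other than the signal bin have response $aZ$. The matrix $Z$ is block bidiagonal and invertible, with $\|Z^{-1}\|\le c(\delta,r)$. These bins estimate the parameters of the arm with error covariance at most $(c/a)^2I$. Subtracting the estimate from the signal bin gives

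$$D_{\rm joint}\ge\sum_k\frac{S_k}{1+\lambda_k^2c^2/a^2}.$$

This proves the second claim for large $a$.

For the third claim, define a shift of arm $k$ by

$$\zeta_1=\frac{\lambda_k\sqrt{S_k}}{1+\lambda_k^2}\,e_k,\qquad \zeta_{i+1}=-\delta Q_{k_i}\zeta_i .$$

Since $Q_{k_i}^2=I$, this shift has no effect on the middle bins. Let $\rho$ be its effect on the final bins. The shifts of the two arms together form one chain, with link blocks $-\delta Q_k$, and $\rho_k=aO_kf_{-k}^{m+1}$ in those bins. Proposition 1 applies with $p$ in place of $q$. Moreover,

$$(t+\rho)^TV^{-1}(t+\rho)\le|t+\rho-A\zeta|^2+|\zeta|^2\le(1+2\delta^2)(\Delta_1+\Delta_2).$$

In the last step, the signal bin and $\zeta_1$ together contribute exactly $\Delta_k$, and $|\zeta_{i+1}|^2\le\delta^{2i}\Delta_k$. Choose $\delta$ small and apply (6). ∎

## VI. Discussion

The results also have a frequentist form. Suppose that $\eta$ is fixed and the penalty comes from a public measurement $\eta_0\sim N(\eta,I)$. Then $X_k-A_k\eta_0$ follows (1) for every $\eta$, so the procedure of Sec. IV remains asymptotically calibrated.

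Conversely, average any protocol over a Gaussian prior for $\eta$ whose width tends to infinity. In total variation, $\eta-\eta_0$ becomes standard normal and independent of $\eta_0$, which can then be absorbed into $U$. Thus the bounds hold with $\alpha$ maximized and $\pi$ minimized over $\eta$.

Our budgets count the whole release. A finely sampled map over the physics parameters may contain more than order $q$ bits. The case $m=0$ then does not apply to it. The case $m=1$ and Theorem 2 still apply if it contains $o(q^2)$ bits.

The analysis has limitations. It gives no convergence rate, keeps $K$ and the number of long rounds fixed, and does not cover budgets of exact order $q$ or $q^2$. The responses are linear and are the same under both hypotheses. Finally, known alignment between experiments, such as identical near and far detectors, lies outside [G]. Such alignment can allow much shorter releases, and it can also spoil the calibration of the sum rule.

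## VII. Summary

For linear Gaussian experiments that share many randomly oriented nuisance parameters, the three-number rule of Ref. [1] is asymptotically optimal among all exchanges of $o(q)$ bits. For a fixed number of long rounds, Eq. (5) gives the exact attainable sensitivity. In the worst case, such rounds give no guaranteed improvement at all. A format that always recovers the joint fit in a fixed number of rounds must therefore use at least order $q^2$ bits, the size of a full covariance matrix.

## Appendices

### A. What the publications reveal about a chain

Work under $H_1$. Let $\mathcal F_0$ be generated by $(\eta,\xi,U)$. Let $\mathcal F_i$ also contain the first $i$ rounds, and let $\mathcal F$ contain all publications. Write $W$ for the Wasserstein distance, the supremum of the difference of means over 1-Lipschitz functions. We use three standard facts.

**(F1)** Given $\mathcal F_0$, specifying the first $i-1$ rounds and any subset of the messages of round $i$ restricts $(O_1,\dots,O_K)$ to a product set. Hence the $O_k$ remain independent. A message of one experiment in round $i$ does not alter the conditional laws of the other matrices.

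**(F2)** If $\nu$ is the law of $O_k$ given $\mathcal F_0$ and $\ell$ published bits, then $\mathbb E\,\mathrm{KL}(\nu\|\mathrm{Haar})\le\ell$. This is the entropy bound on mutual information.

**(F3)** If $F$ is $\lambda$-Lipschitz on $SO(q)$ in Frobenius norm, then under Haar measure [18, Theorem 5.17]

$$\mathrm{Prob}(F-\mathbb EF\ge x)\le e^{-(q-2)x^2/(24\lambda^2)} .$$

Thus $F$ is sub-Gaussian with variance proxy $C\lambda^2/q$. The variational formula for relative entropy then gives

$$|\mathbb E_\nu F-\mathbb E_{\rm Haar}F|\le C\lambda\sqrt{\mathrm{KL}(\nu\|\mathrm{Haar})/q}.\tag{14}$$

*Spread vectors.* Let $x\in\mathbb R^N$ be bounded. Let $e_d$ be the sum of the $d$ largest eigenvalues of $\mathbb E[xx^T|\mathcal G]$. We call $x$ *spread given $\mathcal G$* if $\mathbb Ee_d\to0$ whenever $d=o(N)$. Equivalently, $\mathbb E|\Pi x|^2\to0$ for all $\mathcal G$-measurable projections of rank at most $d=o(N)$. Finite sums of spread vectors are spread. Tensors are regarded as vectors in $\mathbb R^{q^2}$.

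Let $x^\circ$ be $x$ with its components along the top $d$ eigenvectors removed. Then, for every vector $v$,

$$\mathbb E\big[|x-x^\circ|^2\,\big|\,\mathcal G\big]=e_d,\qquad \mathbb E\big[(v\cdot x^\circ)^2\,\big|\,\mathcal G\big]\le\frac{e_d}{d}|v|^2 .\tag{15}$$

If $x$ is spread and $x'$ is bounded and conditionally independent of $x$, then

$$\mathbb E(x\cdot x')^2\le C\,\mathbb Ee_1\to0.\tag{16}$$

*Announcing a chain.* We now allow bounded $\mathcal F_0$-measurable seeds. To *announce* a chain is to append $f_k^i$ to the message of experiment $k$ in round $i$. More precisely, each vector is computed from the previously announced ones, and its coordinates are rounded to multiples of $q^{-2}$.

Over a fixed number of rounds this costs $O(q\log q)$ bits and changes the chain by $O(q^{-3/2})$. The change is negligible even after multiplication by $\sqrt q$, so we suppress it in the notation. Facts (F1) and (F2) remain valid.

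*Fresh laws.* For two chains, put $z_k^i=(f_k^i,g_k^i)$. Its *fresh law* $\mu_k^i$ is obtained by replacing $O_k$ with a new Haar matrix while holding the inputs fixed. The inputs are the seeds if $i=1$, and $(f_{-k}^{i-1},g_{-k}^{i-1})$ otherwise.

A fresh law is centered. By (F3), its 1-Lipschitz functions have variance proxy $C/q$. Let $\mathcal L$ be the span of the inputs, or $\{0\}$ if $i=1$. The components of the pair in $\mathcal L$ are then $O(q^{-1/2})$ in mean square norm. The joint law of the remaining components is invariant under rotations of $\mathcal L^\perp$.

It follows that, under a fresh law and for projections of rank $d$,

$$\mathbb E|\Pi f|^2\le\frac{C(d+1)}q,\qquad \mathbb E|\Pi(g\otimes f)|^2\le C\Big(\frac1q+\frac d{q^2}\Big).\tag{17}$$

For the second bound, split the tensor on $\mathcal L^\perp$ into its trace, traceless symmetric and antisymmetric parts. The trace part has squared norm $O(1/q)$. For large $q$, the other two lie in irreducible representations of dimension of order $q^2$. Their second moment operators are therefore scalars of size $O(q^{-2})$.

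**Lemma 1.** *Fix $r\ge0$. Suppose that the first $r$ rounds contain $o(q^2)$ bits and announce the chains $f$ and $g$. Let $1\le i\le r+1$ and $\mathcal G=\mathcal F_{i-1}$. For $i=r+1$, the field $\mathcal G$ may also include a subsequent short discussion. Then, for all $k$,*

$$\mathbb E\,W\big(\mathrm{Law}(z_k^i|\mathcal G),\,\mu_k^i\big)\to0.\tag{18}$$

*Moreover, $f_k^i$, $g_k^i$ and $g_k^i\otimes f_j^i$ are spread given $\mathcal G$, for all $j,k$.*

*Proof.* We first show that (18) implies the last assertion. The functions $|\Pi f|$, $|\Pi g|$ and $|\Pi(g\otimes f)|$ are bounded and Lipschitz on bounded sets. So (17) handles the vectors and the tensor with $j=k$.

For $j\ne k$, the two factors are conditionally independent. Apply (15) to each. The tensor of the remainders has second moment operator at most $C/d^2$, and the removed part tends to zero in mean square. For any rank $o(q^2)$, we can choose $d=o(q)$ so that this rank is $o(d^2)$. This proves the implication.

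We prove (18) by induction, first without a short discussion. It is exact for $i=1$. Suppose that it holds for some $i\le r$. Put $a=f_{-k}^i$ and $b=g_{-k}^i$, so that $z_k^{i+1}=(Q_ka,Q_k'b)$ for two links $Q,Q'$.

Let $\mathcal S$ consist of $\mathcal F_{i-1}$ and the message of experiment $k$ in round $i$. Let $Z$ denote the other messages of that round. By (F1), $O_k$ and $Z$ are independent given $\mathcal S$, and $a,b$ are spread given $\mathcal S$. Form $a^\circ,b^\circ$ with $d=\lceil\sqrt\ell\rceil$, where $\ell=o(q^2)$ bounds the number of bits.

Choose an $\mathcal F_i$-measurable 1-Lipschitz function $\phi$, with $\phi(0)=0$, that attains the distance in (18) at index $i+1$. Given $\mathcal S$, define

$$F(O)=\mathbb E_Z\,\phi\big(Q_k(O)a^\circ,\,Q_k'(O)b^\circ\big),$$

where $Q_k(O)$ here means the link block evaluated at $O_k=O$. By (15), $\mathbb E_Z|Ma^\circ|^2\le C\|M\|_F^2/d$ for every matrix $M$, and likewise for $b^\circ$. Hence $F$ is $C/\sqrt d$-Lipschitz.

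By (14) and (F2), the expected distance is at most

$$C\sqrt{\ell/(qd)}+C\,\mathbb E\big(|a-a^\circ|+|b-b^\circ|\big)=o(1).$$

This completes the induction.

Finally, add a short discussion. Given $\mathcal F_r$, each of its at most $2^{B'}$ outcomes has a 1-Lipschitz function that attains the distance in (18). Normalize these functions to have fresh mean zero, and let $\phi^*$ be their maximum.

The expected distance is at most $\mathbb E\phi^*(z_k^{r+1})$. The function $\phi^*$ is 1-Lipschitz and $\mathcal F_r$-measurable, and its fresh mean is at most $C\sqrt{B'/q}$. The case already proved therefore gives $\mathbb E\phi^*(z_k^{r+1})=o(1)$. ∎

We record two consequences, obtained by applying Lemma 1 to rounds that only announce chains.

First, the vector $x$ in (7) is determined by $O_k$ and $\mathcal F_{i-1}$. It is conditionally independent of $f_{-k}^i$, so (16) proves (7).

Second, for every bounded deterministic matrix $P$,

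$$|PO_kf_{-k}^i|^2=\frac{\|P\|_F^2}{q}\sum_{j\ne k}|f_j^i|^2+o_p(1).\tag{19}$$

To see this, continue the chain from index $i$ with $Q_k^0=P^TP-q^{-1}\|P\|_F^2I$. The quantity $|f_{-k}^i\cdot f_k^{i+1}|$ has fresh mean $O(q^{-1/2})$, so it is $o_p(1)$ by (18). The cross terms in $|f_{-k}^i|^2$ vanish by (16).

The proofs of Lemma 1 and (19) are unchanged if any sum over $j\ne k$ is restricted to a fixed subset of those indices.

### B. A bound on characteristic functions

Lemma 1 controls unit vectors only up to errors $o(1)$, whereas the likelihood ratio involves inner products multiplied by $\sqrt q$. The next lemma passes between these scales. It controls only the modulus of a characteristic function, which will be enough.

**Lemma 2.** *Given $\mathcal G$, let $Y\sim\nu$ and $\Gamma$ be independent vectors in $\mathbb R^N$, with $\Gamma$ bounded and spread, and $N\to\infty$. Let $\mu$ be a centered $\mathcal G$-measurable law whose 1-Lipschitz functions are sub-Gaussian with bounded variance proxy. Suppose that*

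$$\mathbb E\,W(\nu,\mu)^2=o(N),\qquad \mathbb E[(Y\cdot\Gamma)^2|\mathcal G]=O_p(1).$$

*Then, for each real $\theta$, the characteristic functions satisfy*

$$|\hat\nu(\theta\Gamma)|\le|\hat\mu(\theta\Gamma)|+o_p(1).$$

*Proof.* Write $W=W(\nu,\mu)$. Choose a positive integer $d=o(N)$ with $d\ge\mathbb EW^2$, and form $\Gamma^\circ$ as in (15). Put $\lambda=\sqrt{e_d/d}$. The Cauchy–Schwarz inequality gives $\mathbb E(\lambda W)\to0$.

Condition on $\mathcal G$, and let $\|\cdot\|_2$ be the $L^2$ norm over $\Gamma$. Write

$$y\cdot\Gamma=G'(y)+G^\circ(y),\qquad G^\circ(y)=y\cdot\Gamma^\circ .$$

The functions $G'(y)$ lie in a fixed subspace of $L^2$ of dimension at most $d$. By (15), the map $y\mapsto G^\circ(y)$ is $\lambda$-Lipschitz into $L^2$.

Since $\mu$ is centered with bounded covariance, $\mathbb E_\mu\|G^\circ\|_2\le C$. Hence $\mathbb E_\nu\|G^\circ\|_2\le C+\lambda W$. Together with the second hypothesis, this shows that $\|G'(Y)\|_2=O_p(1)$.

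Fix $0<\delta<1<R$. Take a $\delta$-net $\mathcal N$ of the ball of radius $R$ in that subspace, with at most $(3R/\delta)^d$ elements. Put $\psi=\hat\mu(\theta\Gamma^\circ)$.

Where $|\hat\nu(\theta\Gamma)|>|\psi|$, let $c(\Gamma)$ be the unit complex number that makes $c\,\hat\nu(\theta\Gamma)$ positive. Elsewhere put $c=0$. Then

$$\mathbb E_\Gamma\big(|\hat\nu(\theta\Gamma)|-|\psi|\big)_+\le\mathbb E_\nu\operatorname{Re}\mathbb E_\Gamma\Big[c\,e^{i\theta G'}\big(e^{i\theta G^\circ}-\psi\big)\Big].\tag{20}$$

Define

$$F(y)=\max_{v\in\mathcal N}\operatorname{Re}\mathbb E_\Gamma\Big[c\,e^{i\theta v}\big(e^{i\theta G^\circ(y)}-\psi\big)\Big].$$

Each function in this maximum has $\mu$-mean zero and is $|\theta|\lambda$-Lipschitz. The maximal inequality for sub-Gaussian variables and the definition of $W$ give

$$\mathbb E_\nu F\le C|\theta|\sqrt{e_d\log(3R/\delta)}+|\theta|\lambda W .$$

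The right side of (20) is at most

$$\mathbb E_\nu F+2|\theta|\delta+4\,\nu\big(\|G'\|_2>R\big).$$

Take expectations and let $N\to\infty$. Then let $\delta\to0$ and $R\to\infty$. The left side of (20) tends to zero in mean. Finally,

$$|\psi-\hat\mu(\theta\Gamma)|\le C|\theta|\,|\Gamma-\Gamma^\circ|=o_p(1).\qquad∎$$

### C. Proof of Proposition 1

Put $G=\rho\cdot\xi$. The shifted law has density $\Lambda=\exp(G-|\rho|^2/2)$ with respect to the original law. It suffices to show that $\mathbb E[\Lambda|\mathcal F]\to1$ in $L^1$, and we may enlarge $\mathcal F$ to do so.

We may also pass to a subsequence along which $|f_k^0|^2$, $\|P_k\|_F^2/q$ and $\|Q_k^i\|_F^2/q$ converge. Call the last limit $\tau_k^i$, and let $\tau^i$ be the corresponding diagonal matrix.

*Step 1: a chain from the noise.* Take seeds $g_k^0=P_k^T\xi_k/\sqrt q$, and use the links in reverse order:

$$g^{i+1}=Q^{m+1-i}Jg^i .$$

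We have $|g_k^0|^2=\|P_k\|_F^2/q+o_p(1)$. When applying the lemmas, we set the seeds to zero on the $\mathcal F_0$-measurable event that some $|g_k^0|$ exceeds $\|P_k\|+1$. This event has vanishing probability.

By the symmetry of $J$ and the links,

$$G=\sqrt q\;g^i\cdot Jf^{m+2-i},\qquad 1\le i\le m+1.\tag{21}$$

By (19), $|f_k^i|^2$ and $|g_k^i|^2$ converge in probability to constants $\varphi_k^i$ and $\chi_k^i$, where

$$\varphi^{i+1}=\tau^iJ\varphi^i,\qquad \chi^{i+1}=\tau^{m+1-i}J\chi^i .$$

Given the orientations, $G$ is centered Gaussian with bounded variance $|\rho|^2$. By (19), this variance converges in probability to

$$\sigma^2=\chi^1\cdot J\varphi^{m+1}=\chi^i\cdot J\varphi^{m+2-i}.\tag{22}$$

Thus $G$ converges in law to $N(0,\sigma^2)$. The same holds if some entries of the displayed $J$ are deleted in (21) and in the last expression of (22). This follows from the version of (19) with restricted sums.

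Also, any inner product of a $g$ vector with an $f$ vector is $o_p(1)$. Given the orientations, it is centered Gaussian with variance $O(1/q)$.

Now announce both chains during the $r=\lceil m/2\rceil$ long rounds. We will prove that, for each real $\theta$,

$$\mathbb E[e^{i\theta G}|\mathcal F]\to e^{-\theta^2\sigma^2/2}\quad\text{in }L^2.\tag{23}$$

We use an elementary observation. If $|Z|\le1$ and $c>0$, then

$$\mathbb EZ\to c\ \text{ and }\ |Z|\le c+o_p(1)\quad\text{imply}\quad Z\to c\text{ in }L^2.\tag{24}$$

Indeed, $\mathbb E|Z-c|^2=\mathbb E|Z|^2-2c\operatorname{Re}\mathbb EZ+c^2\le o(1)$.

*Step 2: the case $m=2r-1$.* By (21), $G=\sum_kG_k$, where

$$G_k=\sqrt q\;b\cdot Q_k^ra,\qquad a=f_{-k}^r,\quad b=g_{-k}^r .$$

The vectors $a,b$ have been announced, so the $G_k$ are independent given $\mathcal F=\mathcal F_r$.

Apply Lemma 2 with $N=q^2$, $Y=\sqrt q\,Q_k^r$ and $\Gamma=b\otimes a$. Let $\mathcal G$ consist of $\mathcal F_{r-1}$ and the last message of experiment $k$. Let $\mu$ be the law of $Y$ under Haar measure.

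By (F1) and Lemma 1, $\Gamma$ is spread and independent of $Y$ given $\mathcal G$. Also, $\nu$ is the law of $Y$ given $\mathcal F$. Fact (F3) gives the concentration of $\mu$, and (14) with (F2) gives $\mathbb EW^2=o(q^2)$. Finally, $G_k$ is linear in $\xi$ with a bounded coefficient vector, so its second moment is bounded.

Under $\mu$, the variable $Y\cdot\Gamma$ is asymptotically $N(0,\sigma_k^2)$, where

$$\sigma_k^2=\tau_k^r\,(J\varphi^r)_k\,(J\chi^r)_k .$$

If $|a|\to0$, this follows from the bounded covariance of $\mu$. Otherwise, since $a\cdot b\to0$, the same bound lets us replace $b$ by its component orthogonal to $a$. The component of $Q_k^ra$ orthogonal to $a$ has a uniform direction, and its squared length is $\tau_k^r|a|^2+o_p(1)$ by (F3). A coordinate of a uniform unit vector, multiplied by $\sqrt q$, is asymptotically standard normal. This proves the claim.

By (22), $\sum_k\sigma_k^2=\sigma^2$. Lemma 2 and conditional independence give

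$$|\mathbb E[e^{i\theta G}|\mathcal F]|\le e^{-\theta^2\sigma^2/2}+o_p(1).$$

Now (24) proves (23).

*Step 3: the case $m=2r$.* Drop the index $r+1$ from $f,g,\varphi,\chi$. By (21), $G=\sum_kG_k$, where

$$G_k=\sqrt q\,(g_k\cdot a+f_k\cdot b),\qquad a=\sum_{j<k}f_j,\quad b=\sum_{j<k}g_j .$$

By Step 1, $G_k$ has bounded second moment and converges in law to $N(0,\sigma_k^2)$, with

$$\sigma_k^2=\sum_{j<k}(\chi_k\varphi_j+\varphi_k\chi_j),\qquad \sum_k\sigma_k^2=\sigma^2 .$$

Apply Lemma 2 with $\mathcal G=\mathcal F$, $N=2q$, $Y=\sqrt q\,(g_k,f_k)$ and $\Gamma=(a,b)$. Let $\mu$ be the fresh law of $Y$. Independence follows from (F1). Lemma 1 shows that $\Gamma$ is spread. Since the distance in (18) is bounded, it also gives $\mathbb EW^2=o(q)$.

Under $\mu$, the variable $Y\cdot\Gamma$ is again asymptotically $N(0,\sigma_k^2)$. Indeed, $a$ and $b$ are spread, so their components in $\mathcal L$ are negligible. Also $a\cdot b\to0$, and their squared lengths converge to $\sum_{j<k}\varphi_j$ and $\sum_{j<k}\chi_j$. In $\mathcal L^\perp$, the fresh pair is uniformly rotated, with squared lengths tending to $\chi_k$ and $\varphi_k$. The claim follows because a fixed $2\times2$ block of a Haar matrix, multiplied by $\sqrt q$, converges to four independent standard normals.

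By (F1), conditioning further on $O_1,\dots,O_{k-1}$ does not change the law of $Y$. Lemma 2 and (24) therefore give

$$\mathbb E[e^{i\theta G_k}|\mathcal F,O_1,\dots,O_{k-1}]\to e^{-\theta^2\sigma_k^2/2}\quad\text{in }L^2 .$$

The variables $G_1,\dots,G_{k-1}$ are determined by this conditioning. Applying the display successively for $k=K,K-1,\dots,1$ proves (23).

*Step 4: conclusion.* Let $Z$ be the sign of $\mathbb E[\Lambda|\mathcal F]-1$. By (23), every subsequential limit of $(Z,G)$ has independent components, the second being $N(0,\sigma^2)$.

We have $|\rho|^2\to\sigma^2$ in probability, and $\mathbb E\Lambda^2=\mathbb Ee^{|\rho|^2}$ is bounded. By uniform integrability,

$$\mathbb E\,\big|\mathbb E[\Lambda|\mathcal F]-1\big|=\mathbb E[Z(\Lambda-1)]\to0 .\qquad∎$$
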